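# The Exact Cost of Adaptive Sampling for Inference and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential experiment should estimate every treatment mean accurately while sending few units to inferior treatments. Lin, Ham and Bojinov (2026) combine these goals in a weighted sum of root mean squared errors and average regret. For sub-Gaussian rewards, they give three policies whose loss has the order $N^{-1/3}$ of the best fixed allocation. We first show that these policies miss the oracle's constant. We then propose the Count-Tracking Policy, which has closed-form updates and does not use the horizon. It attains the constant assuming only finite variances, even with tied best arms. Under the original assumptions, its loss differs from the oracle's by exactly $\Gamma/N+o(1/N)$. The coefficient $\Gamma$ is explicit and can be negative, in which case the policy beats the oracle. Finally, we prove that each arm's contribution to $\Gamma$ is locally minimax among all policies. So is the total, unconditionally for two arms and under a regularity condition for more.

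## 1 Introduction

Clinical trials and online platforms often need a reliable estimate for every option under test, including options that perform badly. Each observation of a bad option improves its estimate at the expense of the unit that receives it. The designer has to settle this tradeoff without knowing the means or the variances.

Lin, Ham and Bojinov (2026, Section 4) study the tradeoff through a joint loss $\mathcal J_N$. The best fixed allocation has loss $\mathcal J_N^\star=\Theta(N^{-1/3})$, and their policies PORP, SARP and NARP satisfy $\mathcal J_N=O(N^{-1/3})$. This leaves open whether learning the instance must cost a constant fraction of the oracle's loss and, if not, how much it costs.

We answer both questions with the Count-Tracking Policy (CTP). Theorem 1 shows that $\mathcal J_N/\mathcal J_N^\star\to1$ whenever the variances are finite and positive and the means are not all equal. In contrast, the ratio for PORP and NARP is eventually above $1.044$ on every instance covered by their guarantees. Theorem 2, our main result, reduces the excess loss from order $N^{-1/3}$ to order $N^{-1}$ and identifies its coefficient. For Gaussian rewards with best arm 1, it reads

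$$
\mathcal J_N(\pi^{\rm CTP})=\mathcal J_N^\star+\frac{1-\lambda}{9N}\sum_{i\ne1}\Big(\frac{8\sigma_i^2}{\Delta_i}+2\Delta_i\Big)+o(N^{-1}).
$$

Theorem 3 gives matching local lower bounds around every sub-Gaussian instance with a unique best arm.

Section 2 sets up the model. Section 3 presents the policy and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

### Related Literature

**Inference and Regret in Bandits.** The closest work is Lin et al. (2026), whose objective, estimator and benchmark we keep. Erraqabi et al. (2017) obtain a $\widetilde O(N^{-1/2})$ excess for a differently scaled objective, with optimal fractions bounded away from zero. Their criterion uses the proxy $\sigma_i/\sqrt{T_i}$, so it omits the dependence between a sample mean and its sample size. Here that dependence contributes to $\Gamma$. Simchi-Levi and Wang (2025) and Ma, Cai and Wei (2026) determine tradeoffs between regret and estimation error or interval length at the level of rates.

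**Tracking Designs.** Forced exploration combined with tracking of an estimated target appears in Antos et al. (2010) and Erraqabi et al. (2017). Randomized correction of counts appears in Hu and Zhang (2004). CTP applies these ideas to a target that grows like $t^{2/3}$.

**Sequential Point Estimation.** For one population and a known sampling cost, Woodroofe (1977) derived second-order risk expansions. Martinsek (1983) found that the second-order term depends on skewness and kurtosis and can be negative. Woodroofe (1985) and Tahir (1989) proved local minimax bounds. From this literature we borrow moment identities for stopped sums and integration against a smooth prior. In our problem the sampling costs are unknown, the arms share one budget, and the horizon is not given. The loss is also concave in the mean squared error (MSE), so a Bayes bound on the MSE does not directly bound it.

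## 2 Problem Formulation and Notation

There are $K\ge2$ arms. The successive rewards $Y_{i,1},Y_{i,2},\dots$ of arm $i$ are i.i.d. from $\nu_i$, independently across arms, with mean $\mu_i$ and variance $\sigma_i^2\in(0,\infty)$. The gaps are $\Delta_i=\max_l\mu_l-\mu_i$.

In round $t$, a policy chooses an arm $I_t$ from the history $\mathcal F_{t-1}$ and independent randomness. Let $T_i(t)$ count the pulls of arm $i$ up to round $t$, and put $T_i=T_i(N)$. Policies pull each arm at least once. With $\hat\mu_i$ the final sample mean and $\mathrm{MSE}_i=\mathbb E(\hat\mu_i-\mu_i)^2$, the loss for a fixed $\lambda\in(0,1)$ is

$$
\mathcal J_N(\pi)=\sum_{i=1}^K\Big\{\lambda\sqrt{\mathrm{MSE}_i}+\frac{1-\lambda}{N}\Delta_i\,\mathbb ET_i\Big\}. \tag{1}
$$

When the best arm is unique, we label it arm 1. The constants $C,c_0>0$ may change between occurrences and never depend on $N$.

## 3 Adaptive Design that Matches the Oracle

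### 3.1 Oracle Benchmark

The fixed-allocation oracle has loss

$$
\mathcal J_N^\star=\min_{y_i>0,\ \sum_i y_i=N}\ \sum_i\Big\{\frac{\lambda\sigma_i}{\sqrt{y_i}}+\frac{1-\lambda}{N}\Delta_iy_i\Big\}.
$$

For suboptimal arms, define

$$
c_i=\Big(\frac{\lambda\sigma_i}{2(1-\lambda)\Delta_i}\Big)^{2/3},\qquad n_i=c_iN^{2/3},\qquad A=3(1-\lambda)\sum_{i:\Delta_i>0}\Delta_ic_i .
$$

Taken alone, the oracle's $i$th summand is minimized at $y_i=n_i$, where it equals $3(1-\lambda)\Delta_in_i/N$. The $i$th summand of (1) equals $(1-\lambda)\Delta_i(3n_i+e_i)/N$, where

$$
e_i=2n_ix_i+\mathbb ET_i-3n_i,\qquad x_i=\sqrt{n_i\,\mathrm{MSE}_i}\,/\sigma_i .
$$

We call $e_i$ the *excess of arm $i$*. It depends on $N$ and is measured in pulls of that arm.

**Lemma 1 (Oracle value).** We have $\mathcal J_N^\star=AN^{-1/3}+O(N^{-1/2})$. If the best arm is unique and $n_1=N-\sum_{i\ne1}n_i$, then every policy satisfies

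$$
N(\mathcal J_N-\mathcal J_N^\star)=(1-\lambda)\sum_{i\ne1}\Delta_ie_i+\lambda N\Big(\sqrt{\mathrm{MSE}_1}-\frac{\sigma_1}{\sqrt{n_1}}\Big)+O(N^{-1/3}). \tag{2}
$$

The remainder is uniform when the standard deviations and nonzero gaps lie in a compact subset of $(0,\infty)$.

The oracle's fraction at horizon $t$ is about $c_it^{-1/3}$. Using it as the assignment probability in round $t$ yields about $\frac32c_iN^{2/3}$ pulls, which is 50% too many.

**Proposition 1 (Earlier policies).** Under the assumptions of the rate theorems of Lin et al. (2026), PORP and NARP satisfy

$$
\liminf_{N\to\infty}\mathcal J_N/\mathcal J_N^\star\ \ge\ \tfrac12+(\tfrac23)^{3/2}>1.044 .
$$

For SARP with parameters $c_x$ and $p^0$, the lower limit exceeds 1 unless $\frac32c_xp_i^0=c_i$ for all $i\ne1$.

### 3.2 CTP: Count-Tracking Policy

CTP works in batches. In each batch it chooses probabilities that close, in expectation, the distance between an arm's count and its estimated target.

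**Algorithm 1 (Count-Tracking Policy).** Pull the arms in rotation for $K^3$ rounds. For $k=K,K+1,\dots$, batch $k$ consists of the $L_k=(k+1)^3-k^3$ rounds after round $k^3$. At its start:

1. Compute the sample means $\hat\mu_{i,k}$ and the sample standard deviations $\hat\sigma_{i,k}$, with divisor $T_i(k^3)$. The *leader* is the first arm with the largest sample mean. Let $\hat\Delta_{i,k}=\max_l\hat\mu_{l,k}-\hat\mu_{i,k}$.
2. Set
$$
\hat c_{i,k}=\Big(\frac{\lambda\hat\sigma_{i,k}}{2(1-\lambda)\hat\Delta_{i,k}}\Big)^{2/3},\qquad g_{i,k}=\hat c_{i,k}(k+1)^2-T_i(k^3),
$$
with $\hat c_{i,k}=\infty$ if $\hat\Delta_{i,k}=0$.
3. With $f_k=k^{-3/2}/K$, give each arm other than the leader the probability
$$
p_{i,k}=\min\big\{1/K,\ \max\{f_k,\ g_{i,k}/L_k\}\big\}.
$$
Give the leader the remaining probability, and draw the arms of the batch independently from this distribution.

The policy makes at most $N^{1/3}$ updates by round $N$. It has no tuning parameter and needs no numerical solver.

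**Theorem 1 (Oracle constant under finite variances).** For every instance with finite positive variances,

$$
N^{1/3}\mathcal J_N(\pi^{\rm CTP})\to A .
$$

In particular, $\mathcal J_N(\pi^{\rm CTP})/\mathcal J_N^\star\to1$ whenever the means are not all equal.

Heavy tails call for no robust estimator here. An outlier that inflates an arm's estimated gap also inflates its estimated standard deviation, so its target does not collapse.

### 3.3 The Cost of Learning the Instance

For a suboptimal arm, let $z=(Y_{i,1}-\mu_i)/\sigma_i$. Write $\gamma_i=\mathbb Ez^3$ for the skewness, $\kappa_i=\mathbb Ez^4$ for the kurtosis, and $r_i=\sigma_i/\Delta_i$. Define

$$
G_i=\frac{8r_i^2+8r_i\gamma_i+10\gamma_i^2-5\kappa_i+17}{9},\qquad \Gamma=(1-\lambda)\sum_{i\ne1}\Delta_iG_i .
$$

**Theorem 2 (Exact excess loss).** Suppose the best arm is unique and the rewards have finite moments of every order, as sub-Gaussian rewards do. Under CTP, $e_i\to G_i$ for every $i\neq1$, and

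$$
\mathcal J_N(\pi^{\rm CTP})=\mathcal J_N^\star+\frac{\Gamma}{N}+o(N^{-1}).
$$

Both statements are uniform over any set of such instances on which each central moment is bounded and the standard deviations and nonzero gaps lie in a compact subset of $(0,\infty)$.

Thus not knowing the instance costs the equivalent of a bounded number of pulls per arm. For Gaussian arms, $G_i=(8r_i^2+2)/9$.

The cost can be negative. Suppose each suboptimal arm has gap 1, equals $\mu_i\pm1$ with probability $1/20$ each, and equals $\mu_i$ otherwise. Then $r_i^2=0.1$, $\gamma_i=0$ and $\kappa_i=10$, so $G_i<0$. On this instance CTP beats every fixed allocation for all large $N$.

The proofs use the influence function of $\log c_i$ and its variance:

$$
\psi=\frac{2r_iz+z^2-1}{3},\qquad v=\mathbb E\psi^2=\frac{4r_i^2+4r_i\gamma_i+\kappa_i-1}{9}. \tag{3}
$$

## 4 Limits of Adaptive Design

A policy can be tailored to a single instance, so we compare policies on small neighborhoods. Fix a sub-Gaussian instance with a unique best arm. Let $\mathcal V_\epsilon$ consist of the instances obtained by replacing each suboptimal $\nu_i$ with

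$$
\nu_{i,\theta}(dy)\propto e^{\theta_1y+\theta_2y^2}\nu_i(dy),\qquad \theta\in B=[-\epsilon,\epsilon]^2,
$$

using a separate $\theta$ for each arm. Take $\epsilon>0$ small enough that these laws exist and remain suboptimal on a neighborhood of $B$. Gaussian arms stay Gaussian, and Bernoulli arms stay Bernoulli. Theorem 2 holds uniformly on $\mathcal V_\epsilon$.

**Theorem 3 (Local minimax optimality).** Let $(\pi_N)$ be any sequence of policies. They may use the horizon and the set $\mathcal V_\epsilon$.

(a) For every $i\ne1$,
$$
\liminf_{N\to\infty}\ \sup_{\mathcal V_\epsilon}\,(e_i-G_i)\ge0 .
$$

(b) Suppose that $\sup_{\mathcal V_\epsilon}|e_i|=o(N^{1/3})$ for all but at most one suboptimal arm. This is no restriction when $K=2$. Then
$$
\liminf_{N\to\infty}\ \sup_{\mathcal V_\epsilon}\,\big\{N(\mathcal J_N(\pi_N)-\mathcal J_N^\star)-\Gamma\big\}\ge0 .
$$

CTP attains equality in all these bounds at once. The condition in (b) says that the arms' summands in (1) are within $o(N^{-2/3})$ of their separate oracle minima. CTP keeps them within $O(N^{-1})$.

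## 5 Discussion

Tracking counts removes the constant-factor loss of the earlier policies and leaves an explicit excess of order $1/N$. Our results are asymptotic and do not cover gaps that shrink with $N$. They concern sample means, which are part of the definition (1); other estimators could change the $1/N$ term. For $K\ge3$, we have not ruled out that a policy violating the condition in Theorem 3(b) gains by trading one arm's loss against another's.

## A Technical Lemmas

Besides the standard exponential and maximal inequalities, we use two facts about partial sums $S_s$ of centered i.i.d. variables with variance $\sigma^2$.

- **Anscombe's theorem.** If $T/N^{2/3}$ converges in probability to a finite positive constant, then $S_T/\sqrt T\Rightarrow\mathcal N(0,\sigma^2)$.
- **Burkholder–Rosenthal inequality.** If the $p$th moment is finite, $p\ge2$, and $T$ is a bounded stopping time, then $\mathbb E|S_T|^p\le C\,\mathbb ET^{p/2}$. Here $C$ depends only on $p$ and that moment.

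Each $T_i(t)$ is a stopping time for the rewards of arm $i$, once the other arms' rewards and the randomization are placed in the initial $\sigma$-field.

For a suboptimal arm, with its index dropped, we also use the linearized excess

$$
\ell=nx^2+\mathbb ET-2n=e+n(x-1)^2. \tag{4}
$$

Under CTP, every arm has probability at least $f_k$ in batch $k$. We may therefore generate the assignments from i.i.d. uniform variables $V_t$ so that arm $i$ is pulled whenever $V_t\in[(i-1)f_k,if_k)$. Let $F_k$ be the event that every arm has at least $s_k=\lceil k^{3/2}/K\rceil$ such pulls by round $k^3$. Define

$$
D_i(t)=\sum_{s\le t}\big(\mathbf 1\{I_s=i\}-\mathbb P(I_s=i\mid\mathcal F_{s-1})\big),\qquad D_k^*=\max_{i,\ t\le(k+1)^3}|D_i(t)| .
$$

**Lemma A.1 (Randomization).** Conditionally on all rewards, $F_k^c$ and $\{D_k^*>k^{7/4}\}$ have probability at most $Ce^{-c_0\sqrt k}$.

*Proof.* The counts defining $F_k$ are sums of independent indicators, independent of the rewards, with mean $(2+o(1))k^{3/2}/K$. Chernoff's bound applies. Each $D_i$ remains a martingale given all rewards, so the maximal Azuma inequality gives the second bound. ∎

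**Lemma A.2 (Counts).** Fix an arm $i$ and write $\tau_j=T_i(j^3)$. For large $k$, put $j_0=\lceil\sqrt k\rceil$ and $j_1=k-j_0$. Then

$$
\tau_k\ge\min\Big\{j_1^2\min_{j_1\le j<k}\hat c_{i,j},\ k^{5/2}/K\Big\}-2D_k^*. \tag{5}
$$

If $\Delta_i>0$, call batch $j$ *bad* when $\hat\Delta_{i,j}<\Delta_i/2$ and *good* otherwise. With an empty maximum read as zero,

$$
\tau_{k+1}\le(k+1)^2\max_{\text{good }j\in[j_0,k]}\hat c_{i,j}+\sum_{\text{bad }j\in[j_0,k]}L_j+Ck^{3/2}+2D_k^*. \tag{6}
$$

*Proof.* Suppose $p_{i,j}<1/K$ for some $j\in[j_1,k)$. Then $i$ is not the leader and $p_{i,j}L_j\ge g_{i,j}$, so $\tau_{j+1}\ge\hat c_{i,j}(j+1)^2-2D_k^*$. Otherwise $\tau_k\ge(k^3-j_1^3)/K-2D_k^*$. This proves (5).

For (6), take the last good $j\in[j_0,k]$ with $p_{i,j}>f_j$. Arm $i$ is not the leader there, so $\tau_j+p_{i,j}L_j\le\hat c_{i,j}(j+1)^2$. Every later batch is bad or uses the floor, and $\sum_{l\le k}f_lL_l\le Ck^{3/2}$. If there is no such $j$, start instead from $\tau_{j_0}\le j_0^3\le Ck^{3/2}$. ∎

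**Lemma A.3 (Sample means).** Let $\bar Y_{i,s}$ be the mean of the first $s$ rewards of arm $i$, and let $W_{i,m}=\sup_{s\ge m}(\bar Y_{i,s}-\mu_i)^2$. Then $\mathbb EW_{i,m}\le4\sigma_i^2/m$, the family $(mW_{i,m})_m$ is uniformly integrable, and $\mathbb E\sup_k\hat\sigma_{i,k}^{2/3}<\infty$.

*Proof.* Sample means form a reverse martingale. For $a\ge0$, Doob's inequality gives

$$
\mathbb E\big(\sqrt{mW_{i,m}}-a\big)_+^2\le4\,\mathbb E\big(\sqrt m\,|\bar Y_{i,m}-\mu_i|-a\big)_+^2 .
$$

Taking $a=0$ gives the first claim. The variables $m(\bar Y_{i,m}-\mu_i)^2$ converge in law and have the same mean as their limit. They are therefore uniformly integrable, which gives the second claim. The weak maximal inequality for averages of $(Y_{i,s}-\mu_i)^2$ gives $\mathbb P(\sup_k\hat\sigma_{i,k}^2>y)\le\sigma_i^2/y$, and the third claim follows. ∎

The last lemma applies to arbitrary policies on $\mathcal V_\epsilon$. Vary the parameter $\theta$ of one suboptimal arm, hold the other arms fixed, and drop the index. The quantities $\mu,\sigma,\Delta,c,n,v,G$ are smooth functions of $\theta$. For a fixed smooth $w>0$ on $B$, set

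$$
\varphi=w(\theta)(\epsilon^2-\theta_1^2)^4(\epsilon^2-\theta_2^2)^4,\qquad \tilde T=\max\{T,n/10\},
$$

$$
\mathcal E=\mathbb E_\theta\frac{(T-n)^2}{\tilde T},\qquad \bar{\mathcal E}=\int_B\varphi\,\mathcal E .
$$

**Lemma A.4 (One-arm lower bound).** Let $\beta_N=o(N^{1/3})$. There are $C$ and $\eta_N\to0$ such that, for large $N$, every measurable $b$ with $e\le b$ and $|b|\le\beta_N$ on $B$ satisfies

$$
\int\varphi b\ \ge\ \max\Big\{\int\varphi G,\ \frac{\bar{\mathcal E}}{10}-C\Big\}-\eta_N(1+\bar{\mathcal E}).
$$

This holds uniformly over policies and over the other arms' parameters.

*Proof.* Write $u=\mathbb E_\theta T-n$, $m=\mathbb E_\theta\tilde T$ and $\mathcal B=u^2/m$.

**Removing the square root.** The inequality $e\le b$ says $x\le1+(b-u)/(2n)$. Since $x\ge0$, it gives $\mathbb E_\theta T\le3.1n$ and $m\le3.2n$ for large $N$. Squaring and using $(b-u)^2\le1.1u^2+11b^2$, we get

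$$
\ell\le b+\frac{(b-u)^2}{4n}\le b+0.9\,\mathcal B+\frac{3\beta_N^2}{n}. \tag{7}
$$

**The effect of stopping.** We claim that

$$
\int\varphi\ell\ge\bar{\mathcal E}+\int\varphi(G-v)-CN^{-1/3}\bar{\mathcal E}^{1/2}. \tag{8}
$$

Let $S=\sum_{s\le T}(Y_s-\mu)$, so that $\ell=\mathbb E_\theta[n^2S^2/(\sigma^2T^2)+T-2n]$. Relative to $\theta=0$, the history has likelihood

$$
\exp\Big\{\theta_1\sum_{s\le T}Y_s+\theta_2\sum_{s\le T}Y_s^2-T\Lambda(\theta)\Big\},
$$

where $\Lambda$ is the log normalizer. Since $T\le N$, we may differentiate under the expectation. For a fixed integer $t_0$, and with $\partial=\partial/\partial\theta_1$,

$$
\partial^2\,\mathbb E_\theta[T^{-2};T>t_0]=\mathbb E_\theta[(S^2-\sigma^2T)T^{-2};T>t_0].
$$

Put $a=c^{-2}\partial^2(\varphi c^2/\sigma^2)$. After two integrations by parts, the contribution of $\{T>t_0\}$ to $\int\varphi\ell$ is

$$
\int\mathbb E_\theta\Big[\varphi\frac{(T-n)^2}{T}+a\frac{n^2}{T^2};\ T>t_0\Big]. \tag{9}
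$$

We have $|a|\le C\sqrt\varphi$. We also have $a\ge-C_1\varphi$ for some $C_1$, because near $\theta_1=\pm\epsilon$ the positive term of order $(\epsilon^2-\theta_1^2)^2$ dominates. Fix $t_0\ge3C_1$ and consider three ranges of $T$.

*If $T>n/20$,* then $|n^2/T^2-1|\le C|T-n|/\sqrt{n\tilde T}$. The integrand of (9) is therefore at least

$$
\varphi\frac{(T-n)^2}{\tilde T}+a-C|a|\frac{|T-n|}{\sqrt{n\tilde T}}. \tag{10}
$$

When $T\le n/20$, the last two terms of (10) have a nonpositive sum, provided $C\ge1$. In the other two ranges it is thus enough to obtain the first term.

*If $t_0<T\le n/20$,* then $\varphi(T-n)^2(1/T-1/\tilde T)\ge\varphi n^2/(3T)\ge-an^2/T^2$, as required.

*If $T\le t_0$,* fix the history and $\theta_2$. If $|\hat\mu|>1+\sup_B|\mu|$, then $(\hat\mu-\mu)^2\ge1$. Otherwise the likelihood varies by at most a constant factor as $\theta_1$ varies. Since $\partial\mu=\sigma^2$ is bounded below, the average of $(\hat\mu-\mu)^2$ over $\theta_1$, weighted by $\varphi$ times the likelihood, is at least $c_0$ in both cases. Hence

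$$
\int\varphi\,\mathbb E_\theta\Big[\frac{n^2S^2}{\sigma^2T^2};T\le t_0\Big]\ge c_0N^{4/3}\int\varphi\,\mathbb P_\theta(T\le t_0).
$$

For large $N$, this absorbs $2n-T+(T-n)^2/\tilde T\le12n$.

So $\int\varphi\ell$ is at least the integrated expectation of (10). Cauchy–Schwarz bounds the last term by $CN^{-1/3}\bar{\mathcal E}^{1/2}$. Integrating by parts again gives $\int a=\int\varphi\,\sigma^{-2}c^2\partial^2c^{-2}$. The cumulant identities are $\partial\mu=\sigma^2$, $\partial\sigma^2=\gamma\sigma^3$ and $\partial(\gamma\sigma^3)=(\kappa-3)\sigma^4$. With $c^{-2}\propto\Delta^{4/3}\sigma^{-4/3}$, they give

$$
\sigma^{-2}c^2\partial^2c^{-2}=\frac{(4r+2\gamma)^2}{9}-\frac43(r\gamma+r^2)-\frac23(\kappa-3-\gamma^2)=G-v .
$$

This proves (8).

**The cost of estimating the target.** We next show that

$$
\bar{\mathcal E}\ge\int\varphi\mathcal B+\int\varphi v-CN^{-1/6}(1+\bar{\mathcal E}). \tag{11}
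$$

Let $U=\sum_{s\le T}\psi_s$, with $\psi$ as in (3), so that $\mathbb E_\theta U=0$. Apply $(T-n)^2/\tilde T\ge2y(T-n)-y^2\tilde T$ with $y=U/n+u/m$. This gives

$$
\mathcal E\ge\mathcal B+\frac{2\mathbb E_\theta[UT]}{n}-\frac{\mathbb E_\theta[U^2\tilde T]}{n^2}-\frac{2u}{mn}\mathbb E_\theta[U(\tilde T-n)]. \tag{12}
$$

Cauchy–Schwarz gives $|u|\le C\sqrt{n\mathcal E}$. Since $\tilde T\le N$ for large $N$, both $\mathbb E_\theta(T-n)^2$ and $\mathbb E_\theta(\tilde T-n)^2$ are at most $N\mathcal E$. Moreover, $\mathbb E_\theta U^2=v(n+u)$ and $\mathbb E_\theta U^4\le C(n^2+N\mathcal E)$. As $\sqrt N/n=O(N^{-1/6})$, Cauchy–Schwarz shows that the last two terms of (12) sum to $-v+O(N^{-1/6}(1+\mathcal E))$.

Write $\psi=\mathbf h(\theta)\cdot(Y-\mathbb E_\theta Y,\ Y^2-\mathbb E_\theta Y^2)$, where $\mathbf h$ is smooth. Then $U$ is the score in direction $\mathbf h$, so $\mathbb E_\theta[UT]=\mathbf h\cdot\nabla(n+u)$. Also $\mathbf h\cdot\nabla\log n=\frac23r\,\mathbb E[z\psi]+\frac13\mathbb E[z^2\psi]=v$. Therefore

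$$
\int\varphi\frac{\mathbb E_\theta[UT]}{n}=\int\varphi v-\int u\operatorname{div}(\varphi\mathbf h/n).
$$

The divergence is $O(N^{-2/3}\sqrt\varphi)$, so the last integral is $O(N^{-1/3}\bar{\mathcal E}^{1/2})$. This proves (11).

**Combining the bounds.** By (7) and (8),

$$
\int\varphi b\ge\bar{\mathcal E}-0.9\int\varphi\mathcal B+\int\varphi(G-v)-o(1)(1+\bar{\mathcal E}).
$$

Applying (11) to the leading $\bar{\mathcal E}$ gives the first entry of the maximum. Applying it to nine tenths of that term gives the second. ∎

## B Proofs of Main Results

### B.1 Proof of Lemma 1

Minimizing the summands separately gives $\mathcal J_N^\star\ge AN^{-1/3}$. Giving $n_i$ pulls to each suboptimal arm and splitting the rest equally costs $AN^{-1/3}+O(N^{-1/2})$.

With a unique best arm, this allocation costs $AN^{-1/3}+\lambda\sigma_1n_1^{-1/2}$. Put $\eta=\lambda\sigma_1Nn_1^{-3/2}/(2(1-\lambda))=O(N^{-1/2})$. By convexity, every feasible $y$ satisfies

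$$
\lambda\sigma_1y_1^{-1/2}\ge\lambda\sigma_1n_1^{-1/2}+\frac{1-\lambda}{N}\,\eta\sum_{i\ne1}(y_i-n_i).
$$

Substitute this bound and minimize over each $y_i>0$, $i\neq1$. Arm $i$ contributes

$$
\frac{(1-\lambda)n_i}{N}\big\{3\Delta_i(1+\eta/\Delta_i)^{1/3}-\eta\big\}=\frac{(1-\lambda)n_i}{N}\big\{3\Delta_i+O(\eta^2)\big\}.
$$

Thus $\mathcal J_N^\star=AN^{-1/3}+\lambda\sigma_1n_1^{-1/2}+O(N^{-4/3})$, which is (2). ∎

### B.2 Proof of Proposition 1

Suppose $T_i/N^{2/3}\to a_i\in(0,\infty)$ in probability for $i\ne1$. Anscombe's theorem and Fatou's lemma give

$$
\liminf N^{1/3}\mathcal J_N\ge\Phi(a):=\sum_{i\ne1}\big\{\lambda\sigma_ia_i^{-1/2}+(1-\lambda)\Delta_ia_i\big\}.
$$

The function $\Phi$ has minimum $A$, attained only at $(c_i)$.

For all three policies, three contributions to $T_i$ are $o(N^{2/3})$ in probability: forced pulls, assignment noise, and pulls by the regret-minimizing subroutine. The last has mean $O(\sqrt{N\log N})$ by assumption. For SARP, this gives $a_i=\frac32c_xp_i^0$.

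For PORP and NARP, forced exploration makes all estimates strongly consistent. In PORP's non-forced rounds, the best arm's probability tends to 1. Its multiplier therefore tends to 0, and arm $i$ has probability $(a_i'+o(1))t^{-1/3}$ with $a_i'=c_i$. NARP's exploration probabilities have the same form, where by construction $a'$ minimizes $\Phi$ along the ray spanned by $(\sigma_i^{2/3})_{i\ne1}$.

In both cases $a=\frac32a'$, and $a'$ minimizes $\Phi$ along its own ray. Its error and regret terms are therefore in the ratio $2:1$. Hence $\Phi(a)=\{(\frac23)^{3/2}+\frac12\}\Phi(a')$, and $\Phi(a')\ge A$. ∎

### B.3 Proof of Theorem 1

Let $k^3<N\le(k+1)^3$, and put $c_i=\infty$ for optimal arms.

**Counts.** By Lemma A.1 and Borel–Cantelli, almost surely all counts diverge and $D_k^*=o(k^2)$. The strong law gives $\hat c_{i,k}\to c_i$ and shows that only finitely many batches are bad. Lemma A.2 then gives $T_i/N^{2/3}\to c_i$ almost surely.

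**Regret bound.** Let $\Delta_i>0$. Batch $j$ is bad with probability at most

$$
\mathbb P(F_j^c)+\sum_l\mathbb P(W_{l,s_j}>\Delta_i^2/16)=O(j^{-3/2}).
$$

The last three terms of (6) thus have expectation $o(k^2)$. The first is at most $Ck^2\sup_j\hat\sigma_{i,j}^{2/3}$, and this supremum is integrable by Lemma A.3. Hence $\mathbb ET_i/N^{2/3}\to c_i$.

**Inference bound.** Fix any arm $i$. We first find $a>0$ such that

$$
k^2\,\mathbb E[(\hat\mu_i-\mu_i)^2;\ T_i<ak^2]\to0. \tag{13}
$$

Choose disjoint compact intervals $J,J'$, each of $\nu_i$-mass at least $2q>0$. Put $m=s_{j_1}\asymp k^{3/2}$. Let $H$ be the event that, for every $s\ge m$, each interval contains at least $qs$ of $Y_{i,1},\dots,Y_{i,s}$. Let $H'=\{W_{l,m}\le1\text{ for all }l\ne i\}$.

On $F_{j_1}\cap H\cap H'$, for all $j\ge j_1$,

$$
\hat\sigma_{i,j}^2\ge q\big\{\operatorname{dist}(\hat\mu_{i,j},J)^2+\operatorname{dist}(\hat\mu_{i,j},J')^2\big\}\ge c_0(1+|\hat\mu_{i,j}|)^2,
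$$

while $\hat\Delta_{i,j}\le C(1+|\hat\mu_{i,j}|)$. So $\hat c_{i,j}$ is bounded below by a positive constant. If also $D_k^*\le k^{7/4}$, then (5) gives $T_i\ge ak^2$ for a fixed $a>0$ and large $k$.

Given any single reward $Y_{i,s}$, the event $F_{j_1}^c\cup H^c\cup\{D_k^*>k^{7/4}\}$ has probability at most $Ce^{-c_0\sqrt k}$. This follows from Lemma A.1 and Hoeffding's inequality. Since $(\hat\mu_i-\mu_i)^2\le\sum_{s\le N}(Y_{i,s}-\mu_i)^2$, that event contributes $O(Ne^{-c_0\sqrt k})$ to the MSE. By independence across arms, $F_{j_1}\cap H'^c$ contributes at most $\mathbb EW_{i,m}\,\mathbb P(H'^c)=O(k^{-3})$. This proves (13).

On $\{T_i\ge ak^2\}$, the variable $k^2(\hat\mu_i-\mu_i)^2$ is dominated by the uniformly integrable family $k^2W_{i,\lceil ak^2\rceil}$. If $c_i<\infty$, it converges in law to $(\sigma_i^2/c_i)\chi_1^2$ by Anscombe's theorem. If $c_i=\infty$, it converges to zero in probability by Lemma A.3. Hence $N^{2/3}\mathrm{MSE}_i\to\sigma_i^2/c_i$. Substituting both limits into (1) completes the proof. ∎

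### B.4 Proof of Theorem 2

Again let $k^3<N\le(k+1)^3$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(k^{-p})$ for every $p$. Write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le k^\varepsilon a$ w.o.p. for every $\varepsilon>0$.

Every variable whose expectation we take has $L^2$ norm polynomial in $k$, so the exceptional events are negligible. All estimates depend on the instance only through the bounds listed in the theorem. This gives the stated uniformity.

Fix a suboptimal arm $i$ and drop its index. With $z_s=(Y_s-\mu)/\sigma$, put

$$
S_s=\sum_{l\le s}z_l,\qquad \Sigma_s=\sum_{l\le s}(z_l,\ z_l^2-1),\qquad U_s=\sum_{l\le s}\psi_l .
$$

The moment inequality and a union bound give

$$
\Sigma_{s'}-\Sigma_s\prec|s'-s|^{1/2} \tag{14}
$$

simultaneously for $0\le s,s'\le(k+1)^3$, and hence also at random indices. The same holds for every arm.

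**Clipping becomes inactive.** By Lemma A.1 and (14), w.o.p. the following hold for all $j\in[\sqrt{k/2},k]$: arm 1 leads, batch $j$ is good, and $\hat c_j=c+o(1)$. From now on take $k/2\le j\le k$. Lemma A.2 gives $\tau_j=(c+o(1))j^2$ w.o.p., so $g_j=o(k^2)$. The cap $1/K$ is therefore inactive, and $h_j:=p_jL_j=\max\{g_j,f_jL_j\}$.

Arm 1 has $j^3-O(k^2)$ pulls at round $j^3$. Thus $\zeta_j:=\hat\mu_{1,j}-\mu_1\prec k^{-3/2}$. With $(u_1,u_2)=\Sigma_{\tau_j}/\tau_j\prec k^{-1}$, we have

$$
\hat c_j/c=(1+u_2-u_1^2)^{1/3}(1-ru_1+\zeta_j/\Delta)^{-2/3}. \tag{15}
$$

Bernstein's inequality gives $\tau_{j+1}-\tau_j-h_j\prec\sqrt{h_j}$. For $j<k$, (14), (15) and $h_j\le Ck^2$ give $\hat c_{j+1}-\hat c_j\prec\sqrt{h_j}/k^2+k^{-3/2}$. The definition of $g_{j+1}$ now yields

$$
g_{j+1}=\min\{g_j-f_jL_j,0\}+\hat c_{j+1}(2j+3)+O_\prec(\sqrt{h_j}+\sqrt k).
$$

This first shows that $h_{j+1}\prec k$. Substituting that bound back, w.o.p. for $k/2+1\le j<k$,

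$$
g_{j+1}=\min\{g_j-f_jL_j,0\}+(2c+o(1))j .
$$

While $g_j$ is below $f_jL_j=O(\sqrt k)$, it rises by at least $ck/2$ per batch. It starts from $o(k^2)$, so it passes the floor within $o(k)$ batches, and it then stays above the floor. Hence w.o.p. $h_j=g_j$ for $3k/4\le j\le k$, and in this range

$$
\tau_{j+1}=\hat c_j(j+1)^2+O_\prec(k^{1/2}). \tag{16}
$$

**Expansion of the count.** Put $\omega=(N-k^3)/L_k$. Then w.o.p.

$$
T=(1-\omega)\hat c_{k-1}k^2+\omega\hat c_k(k+1)^2+D, \tag{17}
$$

where

$$
D=(1-\omega)\{D_i(k^3)-D_i((k-1)^3)\}+D_i(N)-D_i(k^3)\prec k^{1/2}.
$$

Taylor expansion of (15) gives

$$
\frac{\hat c_j}{c}=1+\frac{U_{\tau_j}}{\tau_j}+Q\Big(\frac{\Sigma_{\tau_j}}{\tau_j}\Big)-\frac{2\zeta_j}{3\Delta}+O_\prec(k^{-5/2}),
\qquad Q(u)=\frac{(5r^2-3)u_1^2+2ru_1u_2-u_2^2}{9}.
$$

Let $n'=\lfloor n\rfloor$. By (16) and (17), the counts $\tau_{k-2},\tau_{k-1},\tau_k$ and $T$ all equal $n+O_\prec(k)$. By (14), the values of $\Sigma$ at these indices equal $\Sigma_{n'}+O_\prec(k^{1/2})$. For $j\in\{k-1,k\}$, (16) then gives $\tau_j-cj^2=U_{n'}+O_\prec(k^{1/2})$. Consequently,

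$$
\frac{U_{\tau_j}}{\tau_j}=\frac{U_{\tau_j}}{cj^2}-\frac{U_{n'}^2}{n^2}+O_\prec(k^{-5/2}),\qquad \zeta_j=\frac{Z(j^3)}{j^3}+O_\prec(k^{-5/2}),
$$

where $Z(t)=\sum_{s\le T_1(t)}(Y_{1,s}-\mu_1)$. Linear interpolation of $t^{2/3}$ across a batch has error $O(1)$. So (17) becomes

$$
T-n=a_N+\sum_{j=k-1}^k\alpha_jU_{\tau_j}+\frac{Q(\Sigma_{n'})-U_{n'}^2}{n}+R+O_\prec(k^{-1/2}). \tag{18}
$$

Here $a_N=O(1)$ and $\alpha_j\ge0$ are deterministic, with $\alpha_{k-1}+\alpha_k=1+O(1/k)$. The term $R\prec k^{1/2}$ is a deterministic linear combination of values of $D_i$ and $Z$ at deterministic rounds up to $N$. In particular,

$$
T-n=U_{n'}+O_\prec(k^{1/2}). \tag{19}
$$

**Correlation between the count and the error.** Let $M(t)=S_{T_i(t)}^2-T_i(t)$, $M=M(N)$ and $\delta=(T-n)/n$. Put

$$
\rho=\mathbb E[z\psi]=\frac{2r+\gamma}{3},\qquad d=\mathbb E[z^2\psi]=\frac{2r\gamma+\kappa-1}{3}.
$$

We compute $\mathbb E[M\delta]$ term by term from (18).

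The increment of $M(t)$ has mean zero given $\mathcal F_{t-1}$ and $I_t$, and it vanishes when $I_t=1$. So $M(t)$ is a centered martingale orthogonal to $D_i$ and $Z$. The terms $a_N$ and $R$ contribute exactly zero.

A one-step calculation shows that $(S_s^2-s)U_s-2\rho sS_s-ds$ is a martingale in $s$. Optional stopping and $\mathbb ES_{\tau_j}=0$ give

$$
\mathbb E[MU_{\tau_j}]=\mathbb E[M(j^3)U_{\tau_j}]=2\rho\,\mathbb E[(\tau_j-cj^2)S_{\tau_j}]+d\,\mathbb E\tau_j=(2\rho^2+d+o(1))n .
$$

For the quadratic term, use $M=S_{n'}^2-n'+O_\prec(k^{3/2})$. The fourth moments of $\Sigma_{n'}/\sqrt{n'}$ equal the Gaussian ones up to $O(1/n)$. For any quadratic form $P$, it follows that $\mathbb E[MP(\Sigma_{n'})]/n^2\to2P(1,\gamma)$. This term therefore contributes $2Q(1,\gamma)-2\rho^2$ in the limit.

The remainder contributes $o(1)$, since $M/n\prec1$. Altogether,

$$
\mathbb E[M\delta]\to d+2Q(1,\gamma).
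$$

**Excess of a suboptimal arm.** We have $\ell=\mathbb E[S_T^2(1+\delta)^{-2}+T-2n]$ and $\delta\prec k^{-1}$. Expand to second order in $\delta$, and use $\mathbb ES_T^2=\mathbb ET$ and $T\delta=T-n+n\delta^2$. This gives

$$
\ell=-2\,\mathbb E[M\delta]-2n\,\mathbb E\delta^2+3\,\mathbb E[S_T^2\delta^2]+o(1).
$$

By (19), $n\mathbb E\delta^2\to v$ and $\mathbb E[S_T^2\delta^2]\to v+2\rho^2$. Hence

$$
\ell\to v+6\rho^2-2d-4Q(1,\gamma)=G .
$$

Also by (19), $n(x^2-1)=\ell-(\mathbb ET-n)=O(k^{3/4})$. Thus $n(x-1)^2\le n(x^2-1)^2\to0$, and (4) gives $e\to G$.

**The best arm.** Summing (19) over the suboptimal arms gives $T_1=n_1+O_\prec(k)$. Since $\mathbb EZ(N)^2=\sigma_1^2\,\mathbb ET_1$, we obtain $\mathrm{MSE}_1=(\sigma_1^2/n_1)(1+O(k^{-7/4}))$. The best-arm term of (2) is therefore $O(k^{-1/4})$, and the theorem follows. ∎

### B.5 Proof of Theorem 3

**Part (a).** Otherwise there is $\eta>0$ such that $e_i\le G_i-\eta$ on $\mathcal V_\epsilon$ along a subsequence. Apply Lemma A.4 with $w=1$ and $b=G_i-\eta$. The second entry of the maximum shows that $\bar{\mathcal E}$ is bounded. The first then gives $-\eta\int\varphi\ge-o(1)$, a contradiction.

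**Part (b).** Suppose that $N(\mathcal J_N-\mathcal J_N^\star)\le\Gamma-2\eta$ on $\mathcal V_\epsilon$ along a subsequence. Then $\mathbb ET_i=O(N^{2/3})$ uniformly for $i\ne1$. Let $\mathcal E_i$ be the quantity $\mathcal E$ for arm $i$, and set

$$
\Xi=\sum_{i\ne1}\big\{|\mathbb ET_i-n_i|+\|(n_i-T_i)_+\|_2\big\}.
$$

Then $\Xi\le CN^{2/3}$. Also $\Xi\le CN^{1/3}\sum_{i\neq1}\sqrt{\mathcal E_i}$, by Cauchy–Schwarz and because $\tilde T_i\le n_i$ when $T_i\le n_i$.

For the best arm, convexity gives $T_1^{-2}\ge n_1^{-2}-2n_1^{-3}(T_1-n_1)_+$. Multiply by $Z(N)^2$, and use $\mathbb EZ(N)^2=\sigma_1^2\mathbb ET_1$ and $\mathbb EZ(N)^4\le CN^2$. This yields

$$
\mathrm{MSE}_1\ge\frac{\sigma_1^2}{n_1}\Big(1-\frac{C\,\Xi}{N}\Big).
$$

By (2), for large $N$,

$$
(1-\lambda)\sum_{i\ne1}\Delta_ie_i\le\Gamma-\eta+CN^{-1/2}\,\Xi . \tag{20}
$$

Let $j$ be the suboptimal arm exempt from the hypothesis. Set $b_i=e_i$ for the other suboptimal arms. Choose $b_j\ge e_j$ so that (20) becomes an equality when each $e_i$ is replaced by $b_i$. Since $N^{-1/2}\Xi=O(N^{1/6})$, every $b_i$ is uniformly $o(N^{1/3})$.

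Let $\Pi$ be the product prior under which each suboptimal arm's parameter has density proportional to $(\epsilon^2-\theta_1^2)^4(\epsilon^2-\theta_2^2)^4$. Apply Lemma A.4 to each such arm, with $\varphi$ equal to $(1-\lambda)\Delta_i$ times this density. Integrate over the other parameters and sum over arms. With $\mathcal E_*=(1-\lambda)\sum_{i\neq1}\int\Delta_i\mathcal E_i\,d\Pi$, we get

$$
\int\Gamma\,d\Pi-\eta+CN^{-1/6}\mathcal E_*^{1/2}\ \ge\ \max\Big\{\int\Gamma\,d\Pi,\ \frac{\mathcal E_*}{10}-C\Big\}-o(1)(1+\mathcal E_*).
$$

The second entry of the maximum shows that $\mathcal E_*$ is bounded. The first then contradicts $\eta>0$. ∎
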